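# Maximal width and synaptic cost of flux tubes in inhibitory spiking circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Collisions between the spikes of connected neurons divide the phase space of an inhibitory integrate-and-fire circuit into flux tubes. For a random balanced circuit of $N$ neurons with $K$ inputs each, Puelma Touzel and Wolf derived a typical tube diameter of order $(KN)^{-1/2}$. Here we ask how far rewiring can improve this.

We define the radius of an orbit as the largest phase perturbation, applied to all neurons at any time, that cannot reorder the spikes of connected neurons. For any inhibitory weights, a periodic orbit on which active neurons interact has radius at most $1/4$. Random wiring with $K\gg\ln N$ allows only $O(\ln K/\sqrt K)$.

We show that deleting a vanishing fraction of the random synapses attains radius $1/4-o(1)$. Take random spike rasters with $D$ frames in total, spike probability $f\le\ln^{-3}N$ per frame, and at least $\ln N$ expected spikes per neuron in each raster. If $f^{-2}\le D\le K/\ln^{12}N$, then $O(\sqrt{KD}\ln^2N)$ deletions per neuron make every raster an attractor of that radius, reproduced to within one frame. The diameter is then at least of order $\sqrt{N/\ln N}$. Conversely, any change of inhibitory weights that gives these rasters a fixed positive radius amounts to at least order $\sqrt{KD}/\ln^3N$ synapses per neuron. The statements about random graphs and rasters hold with probability tending to one.

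**Key words:** *spiking circuits, flux tubes, balanced networks, basins of attraction, synaptic pruning, sequence generation*

---

A circuit that represents information by a spike sequence must reproduce that sequence from imperfect initial conditions. Pulsed interactions make this difficult. An inhibitory pulse that arrives just before a neuron reaches threshold postpones its spike by a finite amount, whereas one that arrives just afterwards does not.

As long as the order of such events is preserved, inhibitory leaky integrate-and-fire (LIF) networks are stable [1, 2]. The resulting regions of stability are called *flux tubes* [3]. Puelma Touzel and Wolf [4] identified their boundaries as pre-images of collisions between spikes of connected neurons. Treating the spike pattern as independent of the graph, they obtained the mean extent of a tube in a random direction,

$$
\overline{\epsilon^*}=\frac{J_0}{\sqrt{KN}\,\bar\nu\tau}, \tag{1}
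$$

where $J_0$ is the coupling strength, $\bar\nu$ the firing rate and $\tau$ the membrane time constant. Tubes also shrink with $N$ and $K$ in later simulations of neurons with a smooth spike onset [5]. Ref. [4] proposes extensions to annealed dilution, and asks for settings in which tubes are large enough to support noise-tolerant codes.

Related design problems have been studied in several models. Optimal basins, annealed dilution and robustness to noise have been analyzed for networks of binary units [6–8]. For spiking networks, Memmesheimer and Timme [9] characterize the real couplings that make a given periodic pattern invariant, and optimize wiring cost among them. Stable recall of irregular spiking has been demonstrated numerically [10, 11], and noise-tolerant recall has been proved for a clocked network with signed weights [12]. To our knowledge, neither the maximal width of a flux tube nor the rewiring needed to reach it has been determined.

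Here we address both questions in the model of Ref. [4]. We first obtain a ceiling on the width for arbitrary wiring, and a much lower one for random wiring. We then give an explicit pruning rule that asymptotically attains the first ceiling for sparse random rasters of suitable length. Finally, a coding argument shows that no change of inhibitory weights is cheaper than this rule by more than a power of $\ln N$.

## Methods

We set $\tau=1$. Each of $N$ LIF neurons has threshold $0$, reset $-1$ and external drive $I=I_0\sqrt K$. A spike of neuron $m$ instantly lowers the voltage $V_n$ by $W_{nm}\ge0$, with $W_{nn}=0$.

The *random circuit* has $W=wA$, where $w=J_0/\sqrt K$ and the off-diagonal entries of $A$ are independent Bernoulli variables of mean $p=K/N$. Its balanced firing rate is $\bar\nu=I_0/J_0$.

We fix $I_0,J_0>0$, let $N,K\to\infty$ with $K\le N$, and write $\ell=\ln N$. Constants depend only on $I_0$ and $J_0$. "With high probability" means with probability tending to one.

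The variable $u_n=I-V_n$ obeys $\dot u_n=-u_n$ between spikes. The pseudophase of Ref. [4] is

$$
\phi_n=1-\frac{\ln(u_n/I)}{T_{\rm free}},\qquad T_{\rm free}=\ln(1+1/I).
$$

The vector $x=e^tu/I$ is constant between spikes. The neuron $m$ with the smallest $x_m$ fires next, at time $\ln x_m$, and $x$ is replaced by

$$
E_mx=x+x_m\,B\mathbf e_m,\qquad B=(\mathrm{Id}+W)/I, \tag{2}
$$

where $\mathbf e_m$ is the $m$th basis vector. This is the event-based map of Ref. [4]. It is defined for every positive $x$: a neuron perturbed past threshold is assigned a slightly earlier spike time. Rescaling $x$ shifts all spike times equally.

Two neurons are *neighbors* if either projects to the other. A *collision* occurs when neighbors reach threshold together. We consider collision-free trajectories. The *tube* of a state is the set of states from which every pair of neighbors fires in the same order forever. The *radius* $r$ of a trajectory is the largest number such that, at every time between spikes, the tube contains all perturbations with $\|\delta\phi\|_\infty<r$. The extent along a unit vector $\xi$, which is the quantity averaged in equation (1), therefore satisfies

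$$
\epsilon^*\ge r/\|\xi\|_\infty. \tag{3}
$$

Target activity consists of $P$ periodic rasters $(s_{nj})$, each with $L$ frames, so that there are $D=PL$ frames in total. The entries are independent Bernoulli variables of mean $f$, independent of $A$. We assume

$$
f\le\ell^{-3},\qquad fL\ge\ell,\qquad f^{-2}\le D\le N^2. \tag{4}
$$

With frame duration $\Delta_0=f/\bar\nu$, these rasters are discretized Poisson trains of rate $\bar\nu$.

An orbit of period $T$ *plays* a raster if there are frame times $t_j$ with two properties:

- $t_{j+L}=t_j+T$ and $\Delta_0/2\le t_{j+1}-t_j\le2\Delta_0$.
- The spikes of each neuron $n$ can be matched, bijectively and periodically, to the frames with $s_{nj}=1$, so that each spike lies within $\Delta_0$ of its frame time.

## Tube radius and spike clearance

The *clearance* $\gamma$ of a trajectory is the infimum of $1-\phi_n$, taken just before each spike and over all neighbors $n$ of the firing neuron.

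We will need to process spikes slightly out of temporal order. Let $G>1$ and apply $E_{m_1},E_{m_2},\dots$ successively to a positive vector $x$. Call the list $(m_i)$ *$G$-separated* if all coordinates tend to infinity and, before step $i$, every neighbor $n$ of $m_i$ has $x_n\ge Gx_{m_i}$. The next lemma is a sharp form of the stability argument of Refs. [1, 2].

**Lemma 1.** *If a list is $G$-separated, the trajectory from $x$ emits exactly the listed spikes, at the times $\ln x_{m_i}$. Neighbors fire in the listed order, and the true spike sequence is also $G$-separated. For every collision-free trajectory, $r=\gamma/2$.*

*Proof.* Let $m$ minimize the initial $x$. Its coordinate eventually changes, so the list contains $m$ or a neighbor of $m$. The first such entry must be $m$ itself, because coordinates never decrease and a neighbor $n$ would require $x_m\ge Gx_n$.

Move this entry to the front. It passes only non-neighbors, whose matrices commute with $E_m$. No spike time changes, and the steps it passes remain separated.

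The moved step is separated too. Let $n$ be a neighbor of $m$. If no passed step changes $x_n$, the inequality is unchanged. Otherwise the first such step, a spike of some $m'$, shows that the initial value satisfies $x_n\ge Gx_{m'}\ge Gx_m$.

Repeating this rearrangement produces the true spike sequence. Every listed spike is reached, since only finitely many occur before any given time.

Now suppose $\gamma>0$. The true sequence is $G$-separated with $G=e^{\gamma T_{\rm free}}$. A perturbation smaller than $\gamma/2$ multiplies the coordinates by factors in $[1/g,g]$, where $g^2<G$. The nonnegative matrices $E_m$ preserve these bounds. The same list is thus $G/g^2$-separated from the perturbed state, and $r\ge\gamma/2$.

Conversely, take $r'>\gamma/2$. Just before some spike of a neuron $m$, a neighbor $n$ has $1-\phi_n<2r'$. Advance $n$ by $r'$ and delay all other neurons by $r'$. Then $n$ fires before $m$, so $r\le r'$. ∎

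**Theorem 1.**

*(a) For any $W\ge0$, a periodic orbit on which some neuron both fires and receives pulses has $r\le1/4$.*

*(b) If $K/\ell\to\infty$, then with high probability every trajectory of the random circuit has $r\le4J_0\ln K/\sqrt K$.*

*Proof.* (a) There is a spike of some neuron $n$ after which the next event at $n$ is a pulse, say from $m$. At that spike $\phi_m\le1-\gamma$, so the pulse arrives at least $\gamma T_{\rm free}$ later. It finds $\gamma\le\phi_n\le1-\gamma$. Hence $\gamma\le1/2$.

(b) Put $k=\lceil2p^{-1}\ln K\rceil+1$. The expected number of sets of $k$ mutually unconnected neurons is at most

$$
(eN/k)^ke^{-pk(k-1)}\le K^{-k}.
$$

With high probability there is no such set, and all out-degrees are at most $2K$.

The spikes in a half-open window of length $\min(\gamma,1)T_{\rm free}$ come from distinct, mutually unconnected neurons. There are thus at most $3p^{-1}\ln K$ of them.

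On the other hand, the positive quantity $\sum_nu_n$ decreases at rate at least $NI$ between spikes, and gains at most $1+2wK$ at each spike. The long-run spike rate is therefore at least $NI/(1+2wK)$. Since $IT_{\rm free}\to1$, comparing the two bounds gives $\gamma\le(6+o(1))w\ln K$. ∎

## Widening tubes by pruning

The gap between the two ceilings can be closed without adding any synapse or changing any synaptic strength.

**Theorem 2.** *Assume (4) and $D\le K/\ell^{12}$. With high probability, one can delete at most $3\ell^2\sqrt{KD}$ incoming synapses, and at most as many outgoing synapses, at each neuron of the random circuit so that every raster is played by a periodic orbit of radius*

$$
r=\tfrac14-O(\ell^{-1/2}).
$$

*The frames have duration $(1+o(1))\Delta_0$. After any perturbation with $\|\delta\phi\|_\infty<r$, the spike times converge exponentially to those of the orbit, up to a common shift.*

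For example, the hypotheses hold when $K$ is a positive power of $N$, $f=K^{-1/4}$, $L\sim K^{1/3}$ and $P\sim K^{1/2}$.

The fraction of synapses deleted is $O(\ell^{-4})$, so every parameter in equation (1) is unchanged to leading order. However, a uniformly random unit vector orthogonal to the flow has $\|\xi\|_\infty\le(1+o(1))\sqrt{2\ell/N}$ with high probability. Equation (3) then gives

$$
\epsilon^*\ge(1-o(1))\sqrt{\frac{N}{32\ln N}}. \tag{5}
$$

This exceeds equation (1) by a factor of order at least $N\sqrt{K/\ln N}$.

To state the pruning rule, set

$$
q=\ell^2\sqrt{D/K},\qquad \delta=T_{\rm free}/2,\qquad \bar K=(N-1)p.
$$

The hypotheses give $q\le\ell^{-4}$, $K\ge\ell^{18}$ and $\delta/\Delta_0=O(q/\ell^2)$. Choose a duration $\Delta$ that solves the balance condition

$$
(1-q)\bar K\bar wf=(I+1)(1-e^{-\Delta}),\qquad 
\bar w=\frac w\Delta\int_\delta^{\Delta-\delta}e^{-a}\,da. \tag{6}
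$$

Uniformly on $[\Delta_0/2,2\Delta_0]$, the two sides are $(1+o(1))I\Delta_0$ and $(1+o(1))I\Delta$. A solution $\Delta=(1+o(1))\Delta_0$ therefore exists.

Give each neuron an independent offset $\theta_n$, uniform on $[0,\Delta)$ and common to all rasters. Its $j$th *slot* is the time $j\Delta+\theta_n$, and its *target spikes* occupy the slots with $s_{nj}=1$.

Fix a postsynaptic neuron $n$. The *lag* of $m$ is $a_m=(\theta_n-\theta_m)\bmod\Delta$. Let $\sigma_{mj}$ be the raster entry at the slot of $m$ that precedes the $j$th slot of $n$ by $a_m$. Here $j$ ranges over all $D$ frames, cyclically within each raster.

Label each synapse of $A$ *plastic* independently with probability $2q$, and let $K_n$ be the number of plastic synapses onto $n$. Pruning has two steps.

1. Delete every synapse whose lag lies outside $[\delta,\Delta-\delta]$.

2. Let $F_j=w\sum_me^{-a_m}\sigma_{mj}$, summed over the remaining non-plastic inputs, and put $\rho_j=F_j-\mathbb EF_j+s_{nj}$. Keep each remaining plastic input independently with probability

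$$
\pi_m=\frac1{K_n}\left[q\bar K-\frac1{\bar wf(1-f)}\sum_j\rho_j(\sigma_{mj}-f)\right], \tag{7}
$$

clipped to $[0,1]$.

The first step separates the slots of neighbors by half a free period. Because the offsets are shared by all frames, one set of deletions protects every target spike.

The second step is a one-pass covariance rule, related to that of Ref. [12]. It cancels the fluctuations of the non-plastic input, and removes one unit of inhibition from the frame preceding each target spike. Each neuron then begins every frame near reset, and ends it either near reset or near threshold.

Supplementary Note 1 proves this property for inputs arriving at their target times. Supplementary Note 2 shows that the autonomous circuit has an attractor near the resulting voltage template, which completes the proof. Voltage templates were used for numerical design in Ref. [11].

## The synaptic cost of a wide tube

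The scale $\sqrt{KD}$ cannot be avoided, even if synapses may be added and their strengths tuned freely.

**Theorem 3.** *There is a constant $c>0$ with the following property. Assume (4), let $r\in[1/N,1/4]$, and let $W^0$ be any matrix with entries in $[0,1]$ that is independent of the rasters. With high probability, every $W\ge0$ that plays all the rasters on orbits of radius at least $r$ satisfies*

$$
\frac1N\sum_{n,m}|W_{nm}-W^0_{nm}|>\frac{c\,r\sqrt D}{\ell^3}. \tag{8}
$$

Take $W^0=wA$ and fix $0<r<1/4$. Let $k_{\min}$ be the least mean number of synapses per neuron that must be added or deleted to play all rasters with radius at least $r$. Under the hypotheses of Theorem 2, with high probability,

$$
\frac{c\,r}{J_0\,\ell^3}\sqrt{KD}\;\le\; k_{\min}\;\le\;3\ell^2\sqrt{KD}. \tag{9}
$$

Taking $W^0=0$ shows that the restriction on $D$ in Theorem 2 is also necessary up to logarithms. Under (4), no circuit with mean total input weight $O(wK)$ achieves a fixed radius $r$ once $D\gg K\ell^6/r^2$.

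The proof, in Supplementary Note 3, turns a cheap wide tube into an impossibly short description of the rasters. We replace $W-W^0$ by a small random sample of its entries, following Maurey's method [13] and its use in margin bounds [14]. The sampled voltage need not be accurate enough to predict threshold crossings. We show, however, that adding a computable increasing function makes it set a new record just before every spike. A spike can then be specified by the level of this record, and there are far fewer levels than frames.

## Discussion

We have found the asymptotically maximal radius of a flux tube around an interacting periodic orbit. For sparse random rasters, we have also found its synaptic cost up to a factor of order $\ln^5N$.

Thin tubes are therefore not forced by network size, balance, identical synapses or irregular firing. Our circuits retain all four. What they violate in the derivation of equation (1) is the independence of spike times and connectivity, and a vanishing fraction of the synapses suffices for this.

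The results have three limitations.

- Theorems 1 and 3 concern tubes bounded by collisions, as in the calculation of Ref. [4]. A basin of attraction can be larger if the circuit recovers from a collision. Theorem 2 proves convergence as well as preservation of order, so it applies to either notion.
- We widen the tubes of the prescribed rasters. We do not show that a macroscopic fraction of all tubes is wide, which is the stronger possibility raised in Ref. [4].
- The results are asymptotic, and the powers of $\ln N$ are too large to give estimates at the sizes usually simulated.

Removing the logarithmic gap in equation (9), and finding the cost when recovery from collisions is allowed, remain open.

## References

1. Jin, D. Z. Fast convergence of spike sequences to periodic patterns in recurrent networks. *Phys. Rev. Lett.* **89**, 208102, 2002.
2. Jahnke, S., Memmesheimer, R.-M., and Timme, M. Stable irregular dynamics in complex neural networks. *Phys. Rev. Lett.* **100**, 048102, 2008.
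3. Monteforte, M. and Wolf, F. Dynamic flux tubes form reservoirs of stability in neuronal circuits. *Phys. Rev. X* **2**, 041007, 2012.
4. Puelma Touzel, M. and Wolf, F. Statistical mechanics of phase space partitioning in large-scale spiking neuron circuits. arXiv:1703.05205, 2017.
5. Engelken, R., Monteforte, M., and Wolf, F. Sparse chaos in cortical circuits. arXiv:2412.21188.
6. Gardner, E. Optimal basins of attraction in randomly sparse neural network models. *J. Phys. A* **22**, 1969, 1989.
7. Bouten, M., Engel, A., Komoda, A., and Serneels, R. Quenched versus annealed dilution in neural networks. *J. Phys. A* **23**, 4643, 1990.
8. Rubin, R., Abbott, L. F., and Sompolinsky, H. Balanced excitation and inhibition are required for high-capacity, noise-robust neuronal selectivity. arXiv:1705.01502, 2017.
9. Memmesheimer, R.-M. and Timme, M. Designing complex networks. *Physica D* **224**, 182, 2006.
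10. Kim, C. M. and Chow, C. C. Learning recurrent dynamics in spiking networks. *eLife* **7**, e37124, 2018.
11. Aguettaz, H. and Loeliger, H.-A. Continuous-time neural networks can stably memorize random spike trains. arXiv:2408.01166, 2024.
12. Murer, P. and Loeliger, H.-A. Online memorization of random firing sequences by a recurrent neural network. arXiv:2001.02920, 2020.
13. Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, exposé 5, 1980–81.
14. Schapire, R. E., Freund, Y., Bartlett, P., and Lee, W. S. Boosting the margin. *Ann. Statist.* **26**, 1651, 1998.
15. Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
16. Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389, 2012.

## Supplementary Notes

We use two standard inequalities.

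*Bernstein's inequality* [15, Theorem 2.10]. Let $X_i$ be independent, with $\sum_i\mathbb E|X_i|^k\le k!\,vb^{k-2}/2$ for all $k\ge2$. Then

$$
\Big|\sum_i(X_i-\mathbb EX_i)\Big|\le\sqrt{2vz}+bz
$$

except with probability $2e^{-z}$. The moment condition holds if $|X_i|\le b$ and $\sum_i\mathbb EX_i^2\le v$. We take $z=20\ell$, which permits all the union bounds in Notes 1 and 2.

*Matrix Bernstein inequality* [16, Theorem 1.6]. Let $Z_i$ be independent centered $N\times N$ matrices of norm at most one. Suppose that $\sum_i\mathbb EZ_iZ_i^{\mathsf T}$ and $\sum_i\mathbb EZ_i^{\mathsf T}Z_i$ have norm at most $v$. Then

$$
\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge z\Big)\le2Ne^{-z^2/(2v+2z/3)}.
$$

### 1. The voltage template

Assume the hypotheses of Theorem 2, and let $A'$ be the pruned adjacency matrix.

The number of incoming synapses at a neuron that are plastic or fail the first step is binomial with mean $(2+o(1))qK$. The same holds for outgoing synapses. With high probability, all row and column sums of $A-A'$ are therefore at most $3qK=3\ell^2\sqrt{KD}$, as claimed.

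For each raster, let $y_m(t)=\sum_{t'\le t}e^{-(t-t')}$, summed over the target spikes of $m$. The template is

$$
u^*(t)=(\mathrm{Id}+wA')\,y(t).
$$

**Lemma 2.** *There is $\eta=O(\ell^{-3/2})$ such that, with high probability, the following hold for all rasters and neurons.*

1. *Just after every slot of $n$, $|u_n^*-(I+1)|\le\eta$. In particular, $|u_n^*-I|\le\eta$ just before every target spike of $n$.*
2. *At times at least $\delta$ from all slots of $n$, $u_n^*\ge Ie^\delta-O(1/\ell)$.*
3. *At all times, $I-\eta\le u_n^*\le I+2$.*

*Proof.* Fix $n$. We have $\mathbb EF_j=(1-2q)\bar K\bar wf$. Bernstein's inequality gives

$$
F_j-\mathbb EF_j=O(\sqrt{f\ell}),\qquad \sum_js_{nj}=O(fD),\qquad K_n=(2+o(1))qK.
$$

Hence $|\rho_j|\le2$ and $\sum_j\rho_j^2=O(fD\ell)$.

Condition on the inputs of $n$ in $A$, their labels, and the offsets and rasters of $n$ and its non-plastic inputs, subject to these bounds. Write $\mathbb E'$ for the conditional expectation. The plastic inputs remain independent. Each has a uniform lag and, independently of that lag, independent Bernoulli entries $\sigma_{mj}$.

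*Clipping is negligible.* By Bernstein's inequality and $f\sqrt D\ge1$,

$$
\sum_j\rho_j(\sigma_{mj}-f)=O(f\ell\sqrt D+\ell)=O(f\ell\sqrt D).
$$

The second term in the bracket of (7) is then $O(qK/\ell)$. Thus $\pi_m=1/2+o(1)$ except with probability $2N^{-20}$. Since the unclipped value always satisfies $|\pi_m|\le N^2$, clipping changes the expectations below by $O(N^{-10})$. We suppress this error.

*Values at the slots.* Define $H_j$ like $F_j$, but summed over the retained plastic inputs. Equation (7) gives

$$
\mathbb E'H_j=K_n\bar w\,\mathbb E'[\pi_m\sigma_{mj}]=q\bar K\bar wf-\rho_j.
$$

By (6), it follows that $F_j+\mathbb E'H_j+s_{nj}=(I+1)(1-e^{-\Delta})$. The error $z_j=u_n^*-(I+1)$ just after slot $j$ therefore obeys

$$
z_j=e^{-\Delta}z_{j-1}+H_j-\mathbb E'H_j.
$$

Summing this recursion shows that $z_j$ is the deviation of $w\sum_my_m$ from its conditional mean, where the sum runs over the retained plastic inputs.

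This is a sum of $K_n$ independent terms, each between $0$ and $wy_m$. Given its lag, $y_m$ is a linear combination of independent Bernoulli variables, with coefficients in $[0,2]$ that sum to $O(1/f)$. Hence $\mathbb E'e^{y_m}=O(1)$. Bernstein's inequality applies with $v=O(w^2K_n)=O(q)$ and $b=w$, and gives

$$
z_j=O(\sqrt{q\ell}+w\ell)=O(\ell^{-3/2}).
$$

This proves claim 1.

*Values between slots.* For $a\in[\delta,\Delta-\delta]$, let $X(a)$ be the part of $F_j+H_j$ due to lags at most $a$, and put

$$
\chi(a)=\frac{e^{-\delta}-e^{-a}}{e^{-\delta}-e^{\delta-\Delta}}.
$$

The non-plastic part of $X(a)$ has mean $\chi(a)\mathbb EF_j$. The plastic part has conditional mean $\chi(a)\mathbb E'H_j$, because $\pi_m$ is independent of the lag. Apply Bernstein's inequality at $N$ equally spaced values of $\chi$, and use monotonicity in between. Uniformly in $a$,

$$
X(a)=\chi(a)(F_j+H_j)+O(\sqrt{f\ell}),
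$$

and the error is $O(1/\ell)$ by (4).

Let $u^-$ be the template just before slot $j$, and $u^+$ its value just after slot $j-1$. Then $F_j+H_j=u^--e^{-\Delta}u^+$. At a time $a$ before slot $j$, on either side of any pulse,

$$
e^{-a}u_n^*=(1-\chi)u^-+\chi e^{-\Delta}u^++O(1/\ell).
$$

Since $e^{-a}=(1-\chi)e^{-\delta}+\chi e^{\delta-\Delta}$, the value $u_n^*$ is within $O(1/\ell)$ of a convex combination of $e^\delta u^-$ and $e^{-\delta}u^+$. By claim 1 and $e^{2\delta}=1+1/I$, both lie between $Ie^\delta-2\eta$ and $I+3/2+o(1)$. This proves claim 2.

Within $\delta$ of a slot no pulses arrive and the template decays freely. Claim 3 follows. ∎

### 2. From the template to an attractor

Put $x^*(t)=e^tu^*(t)/I$ and $\kappa=\eta/I$. Let $\Phi(t,t')$ be the ordered product of the matrices $E_m$ over the target spikes in $(t',t]$.

Let $\mathbf d=(1,\dots,1)/\sqrt N$. We represent the ray through $\mathbf d+\zeta$, with $\zeta\perp\mathbf d$, by $\zeta$. Norms in this Note are Euclidean.

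**Lemma 3.** *There are constants $h,c_0>0$ such that, with high probability, the following hold for all rasters.*

*(a) For $t\ge t'$, coordinatewise, $\Phi(t,t')x^*(t')=x^*(t)\,e^{O(\kappa(t-t'+1))}$.*

*(b) For $t-t'\ge h$, the map $\Phi(t,t')$ sends the ball of rays $\|\zeta\|\le c_0$ into itself, with Lipschitz constant at most $e^{-(t-t')/2}$.*

*Proof.* (a) At a target spike of $m$ at time $t$, the coordinate $x_n^*$ jumps by $d_n=e^tB_{nm}$. By Lemma 2, just before the spike we have $x_m^*/e^t\in[1-\kappa,1+\kappa]$, and $x_n^*\ge x_m^*$ whenever $d_n>0$.

Applied to the coordinatewise power $(x^*)^{1+\kappa}$, the matrix $E_m$ raises coordinate $n$ by

$$
(x_m^*/e^t)(x_m^*)^\kappa d_n\le(1+\kappa)(x_n^*)^\kappa d_n.
$$

By convexity, this is at most the jump of $(x_n^*)^{1+\kappa}$. Since the matrices are nonnegative, induction gives

$$
\Phi(t,t')\,x^*(t')^{1+\kappa}\le x^*(t)^{1+\kappa}.
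$$

Concavity gives the reverse inequality for the exponent $1-\kappa$. Claim (a) follows, because $x_n^*(t)=e^{t+O(1/I)}$.

(b) The row and column bounds of Note 1 give $\|A-A'\|\le3qK$. The matrix Bernstein inequality gives $\|A-K\mathbf d\mathbf d^{\mathsf T}\|=O(\sqrt{K\ell})$. Thus

$$
B=\bar\nu^{-1}\mathbf d\mathbf d^{\mathsf T}+R,\qquad\|R\|=O(\ell^{-4}).
$$

Consider a window of length $a\in[h,2h]$, and let $k_m$ count the target spikes of $m$ in it. The window is covered by one of $D$ runs of $\lceil2h/\Delta\rceil+1$ consecutive frames. Over each run, the counts are independent binomial variables of mean at most $3\bar\nu h$.

Bernstein's inequality gives $\max_mk_m=O(\ell)$. Applied to the squared counts truncated at this level, it also gives $\sum_mk_m^2\le4\bar\nu hN$ when $h$ is small. For a small fixed $h$, all windows therefore satisfy

$$
\|B\operatorname{diag}(k)\|\le2\sqrt{h/\bar\nu}+O(\ell^{-3})\le\tfrac12.
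$$

Propagate any real vector $x$ through the window, and let $X_n$ be the largest absolute value taken by coordinate $n$. Equation (2) gives $X\le|x|+B\operatorname{diag}(k)X$ coordinatewise, so $\|X\|\le2\|x\|$.

Moreover $\Phi x=x+Bv$, where $v$ is linear in $x$ and $|v_m|\le k_mX_m$. Consequently

$$
\Phi x=x+\lambda(x)\mathbf d+R'x,
$$

where $\lambda$ is a linear functional of norm at most one and $\|R'\|=O(\ell^{-3})$. Applying this identity to the template and using (a) gives $\lambda(\mathbf d)=e^a-1+o(1)$.

Up to an error that is $o(1)$ together with its derivative, the map on rays is therefore

$$
\zeta\longmapsto\frac{\zeta}{e^a+\lambda(\zeta)}.
$$

On $\|\zeta\|\le c_0$ its Lipschitz constant is at most $e^{-a}+O(c_0)+o(1)$. This is below $e^{-a/2}$ for a small fixed $c_0$. The origin moves by $o(1)$, so the ball is mapped into itself. Dividing a longer interval into such windows proves (b). ∎

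**Proof of Theorem 2.** By Lemma 3(b), the period map $\Phi(L\Delta,0)$ has a fixed ray in the ball. It generates a solution $\bar x(t)=\Phi(t,t')\bar x(t')$ for all times, with

$$
\bar x(t+L\Delta)=e^T\bar x(t)
$$

for some $T$. The ray of $\bar x(t)$ always lies in the ball.

Compare $\bar x(t)$ with $\Phi(t,t-4\ell)x^*(t-4\ell)$. By (b), their rays are within $O(N^{-2})$. By (a), the second ray has coordinates $(1+o(1))/\sqrt N$ when written as $\mathbf d+\zeta$. The two vectors are therefore proportional up to relative errors $O(N^{-3/2})$ in each coordinate. Using (a) again,

$$
\bar x_n(t)=x_n^*(t)\,e^{g(t)+O(\ell\kappa)},\qquad g(t)=\ln\frac{\bar x_1(t)}{x_1^*(t)}. \tag{S1}
$$

Nonnegativity of $\Phi$ and (a) give $g(t)-g(t')=O(\ell\kappa)$ for $|t-t'|\le1$. Note that $\ell\kappa=O(\ell^{-1/2}T_{\rm free})$. In particular, $T>0$.

*Radius.* Every target spike is at least $\delta$ from all slots of the neighbors of the firing neuron. By Lemma 2 and (S1), the list of target spikes is $G$-separated from $\bar x(0)$, with

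$$
\ln G=\delta-O(\ell^{-1/2}T_{\rm free}).
$$

By Lemma 1, the circuit emits exactly these spikes, with clearance at least $1/2-O(\ell^{-1/2})$.

Since $\bar x(t)\to0$ as $t\to-\infty$, the vector $\bar x(0)$ is the sum of the increments from all earlier listed spikes. The true state at large times is thus the filtered version of a bi-infinite $T$-periodic spike train. It lies on a periodic orbit, whose radius is $1/4-O(\ell^{-1/2})$ by Lemma 1 and Theorem 1(a).

*Timing.* A target spike at time $t$ is emitted at $t+g(t)+O(\ell\kappa)$. Since $\ell\kappa=o(\Delta)$, the orbit plays the raster with frame times

$$
t_j=(j+\tfrac12)\Delta+g\big((j+\tfrac12)\Delta\big),
$$

which are spaced by $(1+o(1))\Delta_0$.

*Attraction.* A state perturbed by less than $r$ evolves under the same matrices as the orbit, up to exchanges of commuting factors. Process its remaining spikes in target order. After finitely many steps its coordinates are $\bar x_n(t)(1+O(1/I))$, so its ray lies in the ball.

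By Lemma 3(b), the ratios $x_n/\bar x_n$ approach one another exponentially. Their minimum never decreases and their maximum never increases. They therefore converge exponentially to a common limit, whose logarithm is the asymptotic time shift. ∎

### 3. Encoding spikes by record levels

We prove Theorem 3. Condition on $W^0$, and put

$$
M=fD,\qquad \Omega=c\,r\sqrt D/\ell^3.
$$

By (4), $M\ge P\ell$, $M\ge\sqrt D$ and $NM\ge D$.

With high probability, the rasters are *typical* in the following sense:

- Every neuron has $O(fL)$ spikes in each raster.
- Every neuron has $O(\ell)$ spikes in any $\lceil1/f\rceil$ consecutive frames.
- The total number $S$ of spikes lies in $[NM/2,2NM]$.

Suppose that typical rasters are played with radius at least $r$ by some $W$ with $\sum_{n,m}|W_{nm}-W_{nm}^0|\le N\Omega$. We construct a short code for them.

**Rounding time.** On each orbit, set $t_0=0$ and consider the spikes in $(0,T]$. Let $\mathcal N_m(t)$ count those of neuron $m$ up to time $t$, and let $y_m(t)$ now denote their exponentially filtered trace. Then

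$$
u(t)=e^{-t}u(0)+(\mathrm{Id}+W)\,y(t). \tag{S2}
$$

Typicality bounds all traces by $O(\ell)$, including those of the full periodic past. In particular, $I\le u_n(0)\le N^3$.

By Lemma 1, every pulse finds its target at $u_n\ge Ie^{2rT_{\rm free}}\ge I+r$. Define

$$
\beta=\tfrac18\ln(1+r/I).
$$

If $n$ fires at $t^*$, it has no other event in $(t^*-8\beta,t^*)$. Moreover, for any $t'\le t^*-8\beta$, either $n$ fires in $(t',t^*)$ or $u_n(t')\ge I+r$. To see this, note that $u_n$ decreases until its next event. In the second case that event is a pulse or the spike at $t^*$.

Round all spike times up to the grid $\beta\mathbb Z$, and round each $u_n(0)$ up to a power of $e^\beta$. Denote the resulting quantities in (S2) by $\tilde y$ and $\tilde u$. At grid times the counts are unchanged, $u\le\tilde u\le e^\beta u$, and $\tilde y_m\le Y$ for some $Y=O(\ell)$.

Let $t$ be the last grid time strictly before a spike of $n$. Then

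$$
I\le\tilde u_n(t)\le Ie^{2\beta}\le I+r/4.
$$

For every grid time $0\le t'\le t-8\beta$, it follows that

$$
r\mathcal N_n(t)-\tilde u_n(t)\ge r\mathcal N_n(t')-\tilde u_n(t')+\tfrac34r. \tag{S3}
$$

**Sampling the weights.** Put $\omega=\Omega\ell/M$. For row $n$, make

$$
k_n=\Big\lceil\omega^{-1}\sum_m|W_{nm}-W^0_{nm}|\Big\rceil
$$

independent draws. A draw selects $m$ with probability $|W_{nm}-W^0_{nm}|/(k_n\omega)$ and contributes a weight $\pm\omega$, with the sign of $W_{nm}-W^0_{nm}$. With the remaining probability it contributes nothing. There are at most $2NM/\ell$ draws in total.

Define $\hat u$ like $\tilde u$, but with $W$ replaced by $W^0$ plus the sampled weights. Its mean is $\tilde u$.

For grid times $t'\le t$, a draw of $m_i$ contributes

$$
X_i=\pm\omega\big(\tilde y_{m_i}(t)-\tilde y_{m_i}(t')\big)
$$

to $\hat u_n(t)-\hat u_n(t')$. Set $\lambda=40\ell/r$. Then

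$$
|\lambda X_i|\le\vartheta:=\lambda\omega Y=O(c\sqrt D/M)\le\tfrac12,
$$

provided that $c$ is small enough.

The inequality $e^{z-z^2}\le1+z$ for $|z|\le1/2$ gives

$$
\mathbb E\exp\big(\pm\lambda(X_i-\mathbb EX_i)-\lambda^2X_i^2\big)\le1.
$$

By Markov's inequality, except with probability $2N^{-10}$,

$$
\Big|\sum_i(X_i-\mathbb EX_i)\Big|\le\lambda\sum_iX_i^2+\frac r4\le\vartheta\sum_i|X_i|+\frac r4.
$$

The orbits contain $O(M/\beta)=O(N^{7/2})$ grid times altogether, so there are $O(N^8)$ such conditions. Fix a sample that satisfies all of them.

The total variation of $\tilde y_m$ up to a grid time $t$ is $2\mathcal N_m(t)-\tilde y_m(t)$. Define the nondecreasing function

$$
Q_n(t)=\vartheta\omega\sum_i\big(2\mathcal N_{m_i}(t)-\tilde y_{m_i}(t)\big),
$$

summed over the nonempty draws of row $n$. We obtain

$$
\big|(\hat u_n-\tilde u_n)(t)-(\hat u_n-\tilde u_n)(t')\big|\le Q_n(t)-Q_n(t')+r/4. \tag{S4}
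$$

**Record levels.** Put

$$
Z_n=I-\hat u_n+r\mathcal N_n+Q_n.
$$

Let $t$ again be the last grid time before a spike of $n$. By (S3) and (S4),

$$
Z_n(t)\ge Z_n(t')+r/2\qquad\text{for all grid times }0\le t'\le t-8\beta.
$$

Let $z=\lfloor2Z_n(t)/r\rfloor$. The first grid time at which $Z_n\ge zr/2$ then belongs to $\{t-7\beta,\dots,t\}$. The rounded spike time $t+\beta$ follows it by $i$ grid steps, for some $i\in\{1,\dots,8\}$. We assign to the spike the symbol

$$
(\text{raster},\,n,\,z,\,i).
$$

Distinct spikes receive distinct symbols, since two spikes of one neuron have different rounded times.

The sample, the rounded initial values and the set of symbols determine all rounded spike times. A decoder runs through the grid in order. At each grid time it computes every $Z_n$ from the spikes already placed. When $Z_n$ first reaches the level named by a symbol, the decoder schedules a spike $i$ steps later. Since $i\ge1$, every spike is placed before it is needed.

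**Counting.** Equation (S4) with $t'=0$ shows that, at the last grid time before a spike,

$$
-r/2\le Z_n\le r/4+r\mathcal N_n+2Q_n.
$$

On each orbit, $\mathcal N_n=O(fL)$ and $Q_n=O(\vartheta\omega k_nfL)$. Summing over neurons and rasters, the symbols belong to an alphabet that is determined by the sample and has size at most

$$
\mathcal A=O\big(NM+\vartheta N\Omega M/r\big)=O(ND/\ell^3).
$$

The remaining information has few possible values.

- There are $e^{O(NM)}$ samples, since each of at most $2NM/\ell$ draws has $O(N^2)$ possible descriptions.
- There are at most $N^{2NP}\le e^{2NM}$ choices of rounded initial values, since each has $O(\ell/\beta)\le N^2$ possibilities.
- There are $e^{O(D)}=e^{O(NM)}$ choices of frame times rounded to multiples of $\Delta_0$.
- Given these frame times, each rounded spike has $O(1)$ possible frames, which gives $e^{O(S)}$ choices.

Together with the set of symbols, these data determine the rasters. For a given $S$, at most $e^{O(NM)}\binom{\mathcal A}{S}$ typical collections of rasters therefore admit such a matrix $W$.

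Conditional on $S$, all $\binom{ND}{S}$ collections are equally likely. The probability of being typical and admitting such a matrix is at most

$$
e^{O(NM)}\Big(\frac{\mathcal A}{ND}\Big)^S
\le\exp\Big(O(NM)-\tfrac32NM\ln\ell\Big)\longrightarrow0.
$$

This proves Theorem 3. ∎
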